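# Conservative Learning in Misspecified Models: Anything Goes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent who underreacts to i.i.d. data might be expected to settle down, at least on average. If her model is misspecified, she need not. For every constant degree of underreaction and every finite symmetric two-player game, there is an open set of learning problems in which her beliefs carry out approximate fictitious play in that game. In particular, beliefs can lock in by luck, polarize on common data, or cycle so that even their time averages fail to converge.

## 1. Introduction

Multiple long-run outcomes and cycles are familiar in misspecified learning. They usually have one of two sources: the agent's actions affect her data, or she reads the data in a way that favors her current opinion. This paper shows that underreaction alone can produce both.

We study a passive observer of i.i.d. data who follows the conservative rule

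$$(\text{new belief})=(1-\gamma)\times(\text{old belief})+\gamma\times(\text{Bayesian posterior}).$$

Two benchmarks are well understood. If $\gamma=1$, her belief concentrates on the candidate process that best fits the data (Berk, 1966). If $\gamma$ vanishes over time at a suitable rate, her forecast converges to the best-fitting mixture of candidates (Bervoets, Faure and Renou, 2025; henceforth BFR). In both cases she maximizes a fixed measure of fit. We ask what is left of this structure at a constant $\gamma\in(0,1)$. Which patterns of competition between groups of candidates can the rule generate?

The answer is that it generates every pattern that a payoff matrix can describe. Call a group of candidates a *theory*. Given any $\gamma\in(0,1)$ and any square matrix $A$, Theorem 1 constructs a learning problem with one theory for each row of $A$. In the long run, the agent believes only theories that are approximate best replies, in the game $A$, to the average of her own past beliefs. She runs fictitious play against herself.

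A coordination game then yields lock-in (Theorem 2). The agent adopts one of two theories for good, either can be adopted, and two agents who see the same data can adopt different ones. Rock–paper–scissors yields an endless succession of theories (Theorem 3), and the occupation measure of beliefs almost surely has no limit. All these conclusions survive small perturbations of the problem and of $\gamma$.

The reason is that a conservative agent scores each candidate by a blend of its prediction and her own forecast. Her forecast thus insures the candidates against their mistakes, and the value of that insurance depends on what she believes. Between two single candidates, this effect favors the underdog. Between theories, it can favor anyone.

Mathematically, we make the relative growth rates of theories approximately linear in their weights, with prescribed coefficients. A construction with Laguerre polynomials achieves this as long as no single candidate has weight much above $\gamma$. A second family of signals enforces that restriction most of the time without favoring any theory. A Lyapunov function then shows that, in the two games above, beliefs escape from the mixed equilibrium with probability one.

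Lock-in already occurs with three candidates and three signals:

| | $x=1$ | $x=2$ | $x=3$ |
|---|---|---|---|
| $p_1$ | 0.4 | 0.1 | 0.5 |
| $p_2$ | 0.1 | 0.4 | 0.5 |
| $p_3$ | 0.2 | 0.2 | 0.6 |
| truth $p^*$ | 7/16 | 7/16 | 1/8 |

A Bayesian becomes certain of $p_3$. An agent with vanishing weights discards $p_3$ and mixes $p_1$ and $p_2$ equally. An agent with $\gamma=9/10$ either becomes certain of $p_3$ or discards it, and both events have positive probability from every full-support prior.

The closest paper is BFR. For constant weights, they prove that limit points of the occupation measure are invariant, and that these concentrate on the best mixtures as $\gamma\to0$. Their text also asserts that the occupation measure converges. Theorem 3 shows that this assertion fails at every $\gamma\in(0,1)$; their results on limit points are unaffected. Section 5 discusses other work.

## 2. The Problem

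A *problem* consists of finite sets $X$ and $\Theta$, a true distribution $p^*$ on $X$, and candidates $(p_\theta)_{\theta\in\Theta}$, all with full support on $X$. The signals $x_1,x_2,\dots$ are i.i.d. with law $p^*$. Let $\mathbf S$ be the set of beliefs on $\Theta$ and $\mathbf S^*$ its interior. Priors always belong to $\mathbf S^*$. The forecast at belief $q$ is $m_q:=\sum_\theta q_\theta p_\theta$. With $\lambda:=1-\gamma$, the rule reads

$$q_{n+1}(\theta)=q_n(\theta)\left(\lambda+\gamma\,\frac{p_\theta(x_{n+1})}{m_{q_n}(x_{n+1})}\right).\tag{C-Bay}$$

The occupation measure is $\Pi_n:=\frac1n\sum_{t<n}\delta_{q_t}$.

Given a partition of $\Theta$ into theories $\Theta_1,\dots,\Theta_N$, $N\ge2$, let $w(q):=(q(\Theta_i))_{i}$ be their weights, and let

$$\bar w_n:=\frac1n\sum_{t<n}w(q_t).$$

The agent *adopts* theory $i$ if $1-w_i(q_n)$ tends to zero exponentially fast. A statement about a weight $\gamma$ and a problem holds *robustly* if it holds for all nearby weights and all nearby problems on the same sets $X$ and $\Theta$.

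To state the benchmarks, let $W(p):=\sum_xp^*(x)\log p(x)$. Bayesian beliefs concentrate on the maximizers of $\theta\mapsto W(p_\theta)$, and generically there is only one. Theorem 1 of BFR concerns deterministic weights with $\sum_n\gamma_n=\infty$ and $\sum_ne^{-c/\gamma_n}<\infty$ for all $c>0$. It states that, almost surely, every limit point of $(q_n)$ maximizes $q\mapsto W(m_q)$. We use these results only for comparison.

## 3. Underreaction and Fictitious Play

Our main result is the following.

**Theorem 1.** *Let $\gamma\in(0,1)$, let $A$ be a real $N\times N$ matrix, and let $\varepsilon>0$. There are a problem with $N$ theories and a number $s>0$ such that the following holds robustly. From every prior, almost surely, for all large $n$,*

$$\left|\frac1{sn}\log\frac{q_n(\theta)}{q_n(\theta')}-\big[(A\bar w_n)_i-(A\bar w_n)_j\big]\right|\le\varepsilon\quad\text{for all } i,j,\ \theta\in\Theta_i,\ \theta'\in\Theta_j.\tag{1}$$

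Read $A_{ij}$ as the payoff of strategy $i$ against strategy $j$. By (1),

$$(A\bar w_n)_i<\max_j(A\bar w_n)_j-2\varepsilon\quad\Longrightarrow\quad w_i(q_n)\le|\Theta|\,e^{-s\varepsilon n}.\tag{2}$$

So the current belief is concentrated on $2\varepsilon$-best replies to the average of past beliefs. For a Bayesian, log odds grow at rates that do not depend on her beliefs. She corresponds to the matrices whose columns are all equal, and any amount of underreaction removes this restriction.

Theorem 1 alone allows $\bar w_n$ to remain near an unstable mixed equilibrium. The next two results need an additional argument to exclude this. The first takes $A$ to be the identity.

**Theorem 2.** *For every $\gamma\in(0,1)$, there is a problem with two theories in which the following holds robustly.*

1. *From every prior, the agent almost surely adopts one of the theories, and each is adopted with positive probability.*
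2. *For suitable pairs of priors, two agents who observe the same signals adopt different theories with probability arbitrarily close to one. There are arbitrarily close pairs of priors for which they do so with positive probability.*

The agent therefore behaves as though she had a confirmation bias, although she gives the same weight $\gamma$ to favorable and unfavorable news.

**Example 1.** The conclusions of Theorem 2 hold, robustly, for the problem in the introduction, with $\gamma=9/10$, $\Theta_1=\{1,2\}$ and $\Theta_2=\{3\}$. The proof is in Section 6.3.

Luck also determines whether conservatism pays in this example. By concavity of the logarithm,

$$\log\frac{q_n(\theta)}{q_0(\theta)}\ge\gamma\sum_{t<n}\log\frac{p_\theta(x_{t+1})}{m_{q_t}(x_{t+1})}.\tag{3}$$

If the agent adopts $\Theta_1$, then (3) with $\theta=3$ shows that her long-run average log score strictly exceeds the Bayesian's. If she adopts $\Theta_2$, the two are equal.

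The second application uses rock–paper–scissors, with theories indexed modulo 3.

**Theorem 3.** *For every $\gamma\in(0,1)$, there is a problem with three theories in which the following holds robustly. From every prior, almost surely, there are times $n_1<n_2<\cdots$ such that*

$$\min_{n_k\le n\le1.01\,n_k}w_{k \bmod 3}(q_n)\longrightarrow1\quad\text{as }k\to\infty.$$

*Consequently, almost surely, neither $(\bar w_n)$ nor $(\Pi_n)$ converges.*

Each theory is held with near certainty infinitely often, each time for at least a fixed fraction of the agent's life so far. This can happen even when a mixture of her candidates is exactly right.

**Proposition 1.** *The problems in Theorems 2 and 3 can be chosen so that the candidates are linearly independent and $p^*$ is their uniform mixture.*

In these problems, the vanishing weights of BFR lead to the uniform belief and to perfect prediction. Linear independence also implies that forecasts determine beliefs linearly. Hence the polarized agents of Theorem 2 keep disagreeing about the next signal, and in Theorem 3 the average forecast has no limit.

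## 4. Discussion

### 4.1 Updating Weights

Our problems depend on $\gamma$. This is consistent with BFR, who fix the problem and then let $\gamma$ tend to zero. Theorems 2 and 3 show that no positive weight is small enough for all problems.

The proofs use only one-step inequalities that hold uniformly near $\gamma$. They therefore cover any deterministic sequence of weights that stays close enough to $\gamma$, including strictly decreasing ones. Growing more conservative with experience does not by itself restore convergence.

### 4.2 Small Problems

Example 1 is as small as lock-in allows.

**Proposition 2.** *Suppose that $|\Theta|=2$ or $|X|=2$, and let $\theta^*$ maximize $W(p_\theta)$. Almost surely, $q_n(\theta^*)$ does not tend to zero exponentially fast. Hence at most one theory can be adopted with positive probability.*

In contrast, the problems built for general $\gamma$ are very large, and the speed $s$ is small. We do not know whether the number of candidates needed in Theorems 2 and 3 stays bounded as $\gamma\to0$.

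### 4.3 Markets

The rule (C-Bay) also describes the wealth shares of bettors who have fixed beliefs $p_\theta$ and stake a common fraction $\gamma$ of the Kelly bet. The market price is then $m_q$ (Beygelzimer, Langford and Pennock, 2012). In such a market, the surviving group can depend on luck, and time-averaged prices can fail to converge.

## 5. Literature

Epstein, Noor and Sandroni (2010) show that a correctly specified conservative agent eventually forecasts correctly. With vanishing weights, the rule is the predictive recursion of Newton (2002), which Martin and Tokdar (2009) study under misspecification. For constant weights, work on markets has examined when several beliefs coexist and how accurate prices are: see Kets et al. (2014), Bottazzi and Giachini (2019), and Dindo and Massari (2020). Inequality (3) is standard there. Bottazzi, Giachini and Ottaviani (2023) study market selection among misspecified learners. Bottazzi and Dindo (2014) obtain path dependence when traders may follow general price-dependent rules. Here the rule is fixed, and only the statistical problem varies. We know of no earlier result on robust lock-in or on robust nonconvergence of time averages for (C-Bay) with a constant $\gamma<1$.

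Cycles arise in Nyarko (1991) and Esponda, Pouzo and Yamamoto (2021) because actions affect the data. Lock-in arises in Rabin and Schrag (1999) because signals are misread in favor of the current opinion. Frick, Iijima and Ishii (2023) give stability criteria for point-mass beliefs in a framework that contains (C-Bay). Our agent typically keeps moving among the candidates of the theory she holds.

Several ideas come from population dynamics and game theory. Theorem 1 is in the spirit of Smale (1976), who embeds arbitrary dynamics in models of competing species. Long-run behavior is analyzed through logarithmic growth rates in Benaïm and Schreiber (2019), whose approach BFR adapt. The cycles are those of Shapley (1964). Their link with time averages of selection dynamics is due to Gaunersdorfer and Hofbauer (1995) and Hofbauer, Sorin and Viossat (2009). What we add is that conservative updating on i.i.d. data can realize any payoff matrix.

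## 6. Proofs

We first split log beliefs into a part that compares theories and a part that measures dispersion within them. Lemma 1 controls the second part. Lemmas 2 and 3 prescribe the drift of the first. Lemma 4 is the escape argument.

### 6.1 Preliminaries

For $q\in\mathbf S^*$, let $z_\theta:=\log q_\theta$ and

$$c_i:=\frac1{|\Theta_i|}\sum_{\theta\in\Theta_i}z_\theta<0,\qquad y_\theta:=z_\theta-c_i\quad(\theta\in\Theta_i).$$

Put $c^*:=\max_ic_i$, $d:=-\min_ic_i$ and $u:=-w\cdot c$. We write $|\cdot|$ for the Euclidean norm and $\operatorname{osc}(a):=\max_ia_i-\min_ia_i$, which is a seminorm. We have

$$y\cdot q\ge u-\log|\Theta|,\qquad|y|\le|\Theta|\,d,\qquad-c^*\le\log|\Theta|+|y|.\tag{4}$$

The first inequality bounds the entropy of $q$. The second holds because $y$ is an orthogonal projection of $z$ and $\sum_\theta|z_\theta|\le|\Theta|d$. The third follows by considering the most likely candidate.

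Let $\Delta_xf(q)$ be the change in a function $f$ when $x$ is observed at $q$. Its *drift* is $Df:=\sum_xp^*(x)\Delta_xf$. The increment $\Delta_xz$ is jointly continuous in the weight, the problem, and $q$ in the compact set $\mathbf S$. Given a weight and a problem, we work in a compact neighborhood of them, on which $|\Delta_xz|\le J$.

Call $f$ *regular* if it is Lipschitz as a function of $z$. A regular function has bounded increments, and:

- **(R1)** $f(q_n)=\sum_{t<n}Df(q_t)+o(n)$ almost surely, by the strong law for martingales;
- **(R2)** $\Delta_xf$ and $Df$ are continuous in the weight and the problem, uniformly in $q\in\mathbf S^*$.

For $Z>0$, the function $G_Z:=\sqrt{Z^2+|y|^2}$ is regular. Since the square root is concave and $y\cdot\Delta_xy=y\cdot\Delta_xz$,

$$\Delta_xG_Z\le\frac{y\cdot\Delta_xz}{G_Z}+\frac{J^2}{2Z}.\tag{5}$$

A *likelihood vector* is a random vector $\ell=\ell(x)$, with $x\sim p^*$, that is a positive multiple of $(p_\theta(x))_\theta$ for each $x$. With $M:=q\cdot\ell$,

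$$\Delta z_\theta=\log(\lambda M+\gamma\ell_\theta)-\log M.$$

Conversely, take a positive random vector $\ell$ with finitely many values, whose coordinates have equal means. It defines a problem: let $X$ be its support, $p^*$ its law, and $p_\theta(x):=p^*(x)x_\theta/\mathbb E\ell_\theta$.

We need two properties of a problem.

- It is *exchangeable* if the candidates within each theory are distinct, and some likelihood vector has a law that is invariant under permutations within each theory.
- It is *steerable* if there is $\alpha>0$ such that, for every $i$ and $q$, some signal $x$ satisfies $y\cdot\Delta_xz\le0$ and $\Delta_x(c_i-c_k)\ge\alpha$ for all $k\ne i$.

**Lemma 1.** *We have $y\cdot q\ge0$. In an exchangeable problem, there is $\kappa_0>0$ such that, for all $Z$ and $q$,*

$$DG_Z\le-\kappa_0\,\frac{y\cdot q}{G_Z}+\frac{J^2}{2Z}.$$

**Proof.** Take $\theta\neq\theta'$ in the same theory, and put

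$$\psi(t):=\log\frac{\lambda t+\gamma\ell_\theta}{\lambda t+\gamma\ell_{\theta'}},\qquad\text{so that}\qquad\psi'(t)=-\frac{\lambda\gamma(\ell_\theta-\ell_{\theta'})}{(\lambda t+\gamma\ell_\theta)(\lambda t+\gamma\ell_{\theta'})}.$$

Swapping $\ell_\theta$ and $\ell_{\theta'}$ turns $\psi$ into $-\psi$ and $M$ into $\widetilde M=M-(q_\theta-q_{\theta'})(\ell_\theta-\ell_{\theta'})$. Hence

$$Dz_\theta-Dz_{\theta'}=\tfrac12\,\mathbb E[\psi(M)-\psi(\widetilde M)].$$

By the mean value theorem, this equals $-\kappa_{\theta\theta'}(q)(q_\theta-q_{\theta'})$. Here $\kappa_{\theta\theta'}(q)\ge\kappa_0>0$, because $\ell$ is bounded and $\mathbb E(\ell_\theta-\ell_{\theta'})^2>0$. For every vector $a$,

$$y\cdot a=\sum_i\frac1{2|\Theta_i|}\sum_{\theta,\theta'\in\Theta_i}(y_\theta-y_{\theta'})(a_\theta-a_{\theta'}).$$

Since $y_\theta-y_{\theta'}$ has the sign of $q_\theta-q_{\theta'}$, we get $y\cdot q\ge0$ and $y\cdot Dz\le-\kappa_0\,y\cdot q$. Now average (5). ∎

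### 6.2 Proof of Theorem 1

Each theory will have $K\ge2$ candidates. Let $b(q):=(\max_\theta q_\theta-\gamma)^+$, a regular function.

**Lemma 2.** *Let $\eta>0$. There are $s_0,C_1>0$ with the following property. For every large $K$, there is a positive random vector $\ell$ with finitely many values, equal means, and a law invariant under permutations within theories, whose drift satisfies*

$$\operatorname{osc}(Dc-s_0Aw)\le s_0(\eta+C_1b)\quad\text{on }\mathbf S^*.$$

**Proof.** *Step 1: polynomials.* For functions vanishing at zero and $v\ge0$, put

$$\langle F,\widetilde F\rangle_v:=\int_0^\infty e^{-t}F(t)\widetilde F(vt)\,\frac{dt}t.$$

Let $L_k$ be the Laguerre polynomials of parameter one. They are orthogonal for the weight $te^{-t}$, and $\int_0^\infty te^{-t}L_k^2\,dt=L_k(0)=k+1$ (Szegő, 1975, §5.1). For an integer $r\geq1$, define

$$P(t):=t\sum_{k=0}^rL_k(t),\qquad Q(t):=\frac{tL_r(t)}{r+1}.$$

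Every polynomial $g$ of degree at most $r$ satisfies

$$\int_0^\infty e^{-t}P(t)g(t)\,dt=g(0),\qquad\int_0^\infty e^{-t}Q(t)g(vt)\,dt=v^r\int_0^\infty e^{-t}Q(t)g(t)\,dt.$$

The first identity is checked on the basis $(L_k)$. The second holds because $g(vt)-v^rg(t)$ has degree less than $r$. Therefore

$$\langle P,Q\rangle_v=v,\quad\langle Q,P\rangle_v=v^{r+1},\quad\langle P,P\rangle_v=\frac{(r+1)(r+2)}2\,v,\quad\langle Q,Q\rangle_v=\frac{v^{r+1}}{r+1}.$$

The asymmetry between the first two products is what lets us choose $A_{ik}$ and $A_{ki}$ independently. Set $F_{ij}:=r^2\mathbf 1_{\{i=j\}}Q-r^{-2}A_{ij}P$. Then

$$-\sum_j\langle F_{ij},F_{kj}\rangle_v=A_{ik}v+O(r^3v^{r+1}+r^{-2}v),$$

with a constant depending only on $A$. Let $v_0:=(1+\lambda)/2<1$. Fix $r$ so large that the error is at most $\eta v/6$ for $v\le v_0$.

*Step 2: exponentials.* For $\zeta>0$, put $f_{ij}(t):=F_{ij}\big((1-e^{-\zeta t})/\zeta\big)$. This is a polynomial in $e^{-\zeta t}$ that vanishes at $t=0$, so

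$$f_{ij}(t)=\sum_{l=1}^{r+1}\nu_{ijl}\,(e^{-l\zeta t}-1)$$

for some real numbers $\nu_{ijl}$. With $C$ independent of $\zeta$, both $|f_{ij}(t)|$ and $|F_{ij}(t)|$ are at most $Ct(1+t)^r$, and $|f_{ij}(t)-F_{ij}(t)|\le C\zeta t^2(1+t)^r$. Replacing $F$ by $f$ thus changes each product by $O(\zeta v)$, uniformly for $v\le\lambda/\gamma$. Fix $\zeta$ small. Then $\Psi_{ik}(v):=-\sum_j\langle f_{ij},f_{kj}\rangle_v$ satisfies, for some $C_0>0$,

$$|\Psi_{ik}(v)-A_{ik}v|\le\big(\eta/3+C_0\mathbf 1_{\{v>v_0\}}\big)v\qquad(0\le v\le\lambda/\gamma).\tag{6}$$

*Step 3: signals.* Let $\bar\nu:=\max|\nu_{ijl}|$, and let $\delta>0$ be small. Draw $j\in\{1,\dots,N\}$ and $\sigma\in\{-1,1\}$ uniformly and independently. Given $(j,\sigma)$, draw independent variables $\xi_\theta$ as follows. For $\theta\in\Theta_i$, let $\xi_\theta=l\zeta$ with probability $\delta(\bar\nu+\sigma\nu_{ijl})$, for $l=1,\dots,r+1$, and let $\xi_\theta=0$ otherwise. Put $\ell_\theta:=1+\xi_\theta/\gamma$.

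Invariance within theories is clear, and averaging over $\sigma$ shows that the means are equal. For $\theta\in\Theta_i$, the conditional Laplace transform of $\xi_\theta$ is

$$\varphi_{ij}^\sigma(t)=1+\delta\big(f_0(t)+\sigma f_{ij}(t)\big),\qquad f_0(t):=\bar\nu\sum_{l=1}^{r+1}(e^{-l\zeta t}-1).$$

*Step 4: drift.* All implied constants below are independent of $q$, $K$ and $\delta$. Put $v_\theta:=\lambda q_\theta/\gamma$, so that $\sum_\theta v_\theta=\lambda/\gamma$ and

$$\lambda M+\gamma\ell_\theta=1+\xi_\theta+\sum_{\theta'}v_{\theta'}\xi_{\theta'}.$$

Replace the occurrence of $\xi_\theta$ inside the sum by a conditionally independent copy. This changes the logarithm by $O(v_\theta)$, and its average over $\theta\in\Theta_i$ by $O(1/K)$. The identity $\log(1+a)=\int_0^\infty e^{-t}(1-e^{-at})\,dt/t$ then gives

$$Dc_i=\int_0^\infty e^{-t}\Big(1-\mathbb E_{j,\sigma}\big[\varphi_{ij}^\sigma(t)\,T_j^\sigma(t)\big]\Big)\frac{dt}t-\mathbb E\log M+O(1/K),$$

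where $T_j^\sigma(t):=\prod_k\prod_{\theta\in\Theta_k}\varphi_{kj}^\sigma(v_\theta t)$. Each factor has the form $1-a_\theta$, with $a_\theta\in[0,1]$ and $a_\theta=O(\delta v_\theta t)$. Since $0\le\prod(1-a_\theta)-1+\sum a_\theta\le(\sum a_\theta)^2$,

$$T_j^\sigma(t)=1+\delta\sum_k\sum_{\theta\in\Theta_k}(f_0+\sigma f_{kj})(v_\theta t)+O(\delta^2t^2).$$

The only part of the integral that depends on $i$ is therefore

$$-\delta\int_0^\infty e^{-t}\,\mathbb E_{j,\sigma}\big[\sigma f_{ij}(t)T_j^\sigma(t)\big]\frac{dt}t=\frac{\delta^2}N\sum_k\sum_{\theta\in\Theta_k}\Psi_{ik}(v_\theta)+O(\delta^3).$$

Set $s_0:=\delta^2\lambda/(N\gamma)$. If some $v_\theta$ exceeds $v_0$, then $b>\gamma^2/(2\lambda)$. By (6),

$$\operatorname{osc}(Dc-s_0Aw)\le s_0\Big(\frac{2\eta}3+\frac{4\lambda C_0}{\gamma^2}\,b\Big)+O(\delta^3)+O(1/K).$$

Fix $\delta$ small, and then take $K$ large. ∎

The next lemma replaces the error $b$ by a term that telescopes.

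**Lemma 3.** *Let $\eta>0$. There are an exchangeable and steerable problem, constants $s,C>0$, and a regular function $h$ with $0\le h\le C(1+|y|)$, such that*

$$\operatorname{osc}(Dc-sAw)+s\,Dh\le3\eta s\quad\text{on }\mathbf S^*.\tag{7}$$

**Proof.** Let $\rho\in(0,1/2)$, $R>\gamma^{-2}$, $s:=\rho s_0$ and $\rho':=\min(\rho,s\eta)$. Draw $\ell$ in one of three ways.

- With probability $\rho$, use the vector of Lemma 2.
- With probability $\rho'$, use a *steering signal*. Choose a theory uniformly, and set $\ell_\theta=2$ on it and $\ell_\theta=1$ elsewhere.
- Otherwise, use a *reset signal*. Select one candidate in each theory, uniformly and independently. Set $\ell_\theta=R$ for the selected candidates and $\ell_\theta=1$ for the others.

The means are equal, and the resulting problem is exchangeable. The steering signal for theory $i$ leaves $y$ unchanged and raises each $c_i-c_k$, $k\ne i$, by an amount between $\log\frac2{2-\gamma}$ and $\log2$. So the problem is steerable. A reset signal changes all the $c_i$ by the same amount. Hence

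$$\operatorname{osc}(Dc-sAw)\le s(2\eta+C_1b).\tag{8}$$

Consider a reset with $M\ge1/\gamma$. The new weight of an unselected candidate is at most $\lambda q_\theta+\gamma^2=\gamma+\lambda(q_\theta-\gamma)$. That of a selected candidate is at most $\gamma+\lambda q_\theta$. The new value of $b$ is thus at most $\lambda b+\sum_{\theta\text{ selected}}q_\theta$, and this sum has mean $1/K$ over all resets. Let $\iota(q)$ be the probability of a reset with $M<1/\gamma$. Since $b\le1$,

$$Db\le-\gamma b+1/K+2\rho+\iota.$$

Next, every $z_\theta$ changes by at least $\log\lambda$ at every step. At a reset with $M<1/\gamma$, each selected $z_\theta$ rises by at least $\log(\gamma^2R)$. With $\Lambda:=K^{-1}\log(\gamma^2R)$, it follows that

$$Dc^*\ge\log\lambda+\Lambda\,\iota.$$

Define $h:=(C_1/\gamma)(b-c^*/\Lambda)$. This function is regular and nonnegative, and it has the required upper bound by (4). The last two displays give

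$$C_1b+Dh\le\frac{C_1}\gamma\Big(\frac1K+2\rho+\frac{\log(1/\lambda)}\Lambda\Big).$$

Recall that $C_1$ does not depend on $K$. Choose $\rho$ small, $K$ large, and then $R$ large, so that the right side is at most $\eta$. Together with (8), this proves (7). ∎

To prove Theorem 1, apply Lemma 3 with $\eta=\varepsilon/12$, and choose $Z$ with $J^2/(2Z)\le s\varepsilon/16$. By Lemma 1 and (R2), robustly,

$$\operatorname{osc}(Dc-sAw)+s\,Dh\le s\varepsilon/2,\qquad DG_Z\le s\varepsilon/8.$$

Sum these inequalities along the path, and use (R1) and $h\ge0$. Almost surely,

$$\operatorname{osc}\big(c(q_n)-snA\bar w_n\big)\le s\varepsilon n/2+o(n),\qquad|y(q_n)|\le s\varepsilon n/8+o(n).$$

Since $z_\theta-z_{\theta'}=c_i-c_j+y_\theta-y_{\theta'}$, inequality (1) follows. ∎

### 6.3 Proofs of Theorem 2 and Example 1

**Lemma 4.** *Consider an exchangeable and steerable problem. Let $\Phi:\mathbb R^N\to\mathbb R$ be Lipschitz, with $\Phi\ge\operatorname{osc}$. Suppose there are $\kappa,C>0$ and a regular $g$ such that $0\le g\le C(1+|y|)$ and*

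$$D(\Phi(c)-g)\ge\kappa-Cu/d\quad\text{on }\mathbf S^*.\tag{9}$$

*Then, robustly, from every prior, $\liminf_n\Phi(c(q_n))/n\ge\kappa/2$ almost surely. If $N=2$ and $\Phi=\operatorname{osc}$, the conclusions of Theorem 2 hold robustly.*

**Proof.** Let $\mu:=C(1+|\Theta|)/\kappa_0$ and $U:=\Phi(c)-g-\mu G_Z$. The set $\mathcal K:=\{d\le Z\}$ is compact in $\mathbf S^*$. Outside $\mathcal K$, (4) gives $Z\le G_Z\le(1+|\Theta|)d$. So Lemma 1 and (4) imply, outside $\mathcal K$,

$$DU\ge\kappa-\frac{Cu}d+\mu\kappa_0\frac{u-\log|\Theta|}{G_Z}-\frac{\mu J^2}{2Z}\ge\kappa-\frac{\mu(\kappa_0\log|\Theta|+J^2/2)}Z.$$

Choose $Z$ so large that the last expression is at least $3\kappa/4$, that $J^2/Z\le\kappa/8$, and that $(C+\mu)J^2/Z\le\alpha/4$. By (5) and (R2), the following hold robustly:

- (a) $DU\ge\kappa/2$ outside $\mathcal K$;
- (b) $DG_Z\le\kappa/8$ everywhere;
- (c) for every $i$ and $q$, some signal raises each $c_i-c_k$, $k\ne i$, by at least $\alpha/2$, and raises $G_Z$ by at most $J^2/Z$.

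Fix any weight and problem in this neighborhood. Since $U\ge\operatorname{osc}(c)-C-(C+\mu)G_Z$, applying (c) $n$ times from $q$ leads to a belief at which

$$U\ge\alpha n/4-\operatorname{osc}(c(q))-C-(C+\mu)G_Z(q).\tag{10}$$

For large $n$, $c_i$ is the largest coordinate of $c$ at that belief. This sequence of signals has probability at least $(\min_xp^*(x))^n$.

Let $U^*$ exceed both $2J$ and the values of $U$ on $\mathcal K$. The increments of $U$ are bounded, and $e^{-a}\le1-a+a^2$ for $|a|\le1$. So (a) implies that, for small $\beta>0$, $e^{-\beta U(q_n)}$ is a supermartingale until the first time $U\le U^*$. Hence

$$\mathbb P_q\big(U(q_n)>U^*\text{ for all }n\big)\ge1-e^{-\beta(U(q)-U^*)}.\tag{11}$$

By (10) and (11), there is $n_0$ such that, starting anywhere in $\mathcal K$, the probability of never visiting $\mathcal K$ after time $n_0$ is bounded away from zero. By the strong Markov property, $\mathcal K$ is visited finitely often. Now (a), (R1) and $\Phi(c)\ge U$ prove the first claim.

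Let $N=2$ and $\Phi(c)=|c_1-c_2|$. The increments of $c_1-c_2$ are at most $2J$ in size, so its sign is eventually constant. By (b), $|y(q_n)|\le\kappa n/8+o(n)$. Every candidate in the leading theory therefore has log odds at least $\kappa n/4-o(n)$ against every candidate in the other. So the leading theory is adopted.

On the event in (11), $|c_1-c_2|>2J$ at all times, and the leader never changes. By (10), each theory is thus adopted with positive probability from every prior.

Finally, take a prior that is uniform within theories, and let $w_i\to1$. Then $U\to\infty$, so theory $i$ is adopted with probability tending to one. Two such priors, one for each theory, lead to different theories with probability close to one. Subdivide the segment between them finely. Whenever its endpoints lead to different theories, so do two adjacent points of the subdivision, almost surely. Some adjacent pair therefore does so with positive probability. ∎

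**Proof of Theorem 2.** Apply Lemma 3 with the $2\times2$ identity matrix and $\eta=1/6$. If $c_1\ge c_2$, then $d=-c_2$ and $w_2\le u/d$. By (7),

$$D(|c_1-c_2|-sh)\ge D(c_1-c_2)-s\,Dh\ge s(w_1-w_2)-s/2\ge s/2-2su/d.$$

The case $c_2\ge c_1$ is symmetric. So Lemma 4 applies. ∎

**Proof for Example 1.** The problem is exchangeable, since swapping candidates 1 and 2 amounts to swapping two equally likely signals. Put $M_x:=5m_q(x)\in[1/2,2]$ for $x=1,2$, and

$$\psi(M):=\log\frac{(M+18)(M+4.5)}{(M+9)^2}=\log\Big(1+\frac{4.5M}{(M+9)^2}\Big).$$

This function is positive and concave on $[1/2,2]$. Signal $x\in\{1,2\}$ raises $c_1-c_2$ by $\psi(M_x)/2$. Signal 3 changes it by

$$\log\frac{m_q(3)+4.5}{m_q(3)+5.4}\le\log0.85.$$

The problem is steerable. For theory 2, use signal 3. For theory 1, use signal 1 if candidate 1 has no more weight than candidate 2, and signal 2 otherwise.

The drift $D(c_1-c_2)$ extends to a Lipschitz function on $\mathbf S$. Where $w_2=1$,

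$$32\,D(c_1-c_2)=14\log1.045+4\log0.85<-0.03.$$

Where $w_1=1$, we have $M_1+M_2=5/2$. By concavity of $\psi$,

$$32\,D(c_1-c_2)\ge7\log\frac{130}{121}+7\log\frac{370}{361}+4\log\frac{50}{59}>0.01.$$

Hence $\kappa-Cw_2\le D(c_1-c_2)\le-\kappa+Cw_1$ on $\mathbf S$, for some $\kappa,C>0$. As above, the trailing theory has weight at most $u/d$. So (9) holds with $\Phi=\operatorname{osc}$ and $g=0$. ∎

### 6.4 Proof of Theorem 3

Take $\varepsilon=10^{-3}$, $\eta=\varepsilon/12$, and the problem of Lemma 3 for

$$A=\begin{pmatrix}0&-2&1\\1&0&-2\\-2&1&0\end{pmatrix}.$$

As shown in Section 6.2, (1) and (2) hold robustly.

*Step 1: escape.* Put $\Phi_j(a):=3(a_j-a_{j+1})+2(a_j-a_{j-1})$ and $\Phi:=\max_j\Phi_j$. Then $\Phi\ge2\operatorname{osc}$ and $|\Phi_j|\le5\operatorname{osc}$. Moreover,

$$\Phi_j(Aw)=w_j+11w_{j-1}-12w_{j+1}\ge1-13w_{j+1}.$$

Let $j$ attain the maximum at $c$. The inequality $\Phi_{j+1}(c)\le\Phi_j(c)$ reads $8c_{j+1}\le7c_j+c_{j-1}$. All coordinates of $c$ are negative, so $-8c_{j+1}\ge d$, and hence $w_{j+1}\le8u/d$. Since $D\Phi(c)\ge\Phi_j(Dc)$, inequality (7) gives

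$$D(\Phi(c)-5sh)\ge s(1-15\eta)-104\,su/d.$$

Lemma 4 applies with $\kappa=4s/5$. So, robustly and almost surely, $\operatorname{osc}(c(q_n))\ge0.08\,sn-o(n)$. Put $a(n):=nA\bar w_n$. Averaging (1) over $\theta$ and $\theta'$ shows that $\operatorname{osc}(a(n))\ge n/20$ for all large $n$.

*Step 2: cycling.* Fix such a path, and consider only large $n$. Call $i$ *active* if $a_i(n)\ge\max_ka_k(n)-2\varepsilon n$. By Step 1, at most two theories are active. By (2), the inactive ones have vanishing weight. Since $a(n+1)-a(n)=Aw(q_n)$, differences between coordinates of $a$ move by at most 3 per period.

The increment of $\Gamma_j:=a_{j+1}-a_j$ is $w_j+2w_{j+1}-3w_{j-1}$. It is at least $1/2$ whenever $j-1$ is inactive.

Suppose that only $j$ is active. Then $\Gamma_{j-1}$ and $\Gamma_j$ both rise by at least $1/2>2\varepsilon$ per period. Thus $j-1$ stays inactive, and after finitely many periods the active set becomes $\{j,j+1\}$.

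Suppose that the active set is $\{j,j+1\}$. Then $j-1$ trails the leader by at least $n/20$, so it is still inactive in the next period. Meanwhile $\Gamma_j$ rises by at least $1/2$ per period. After finitely many periods, the active set becomes $\{j+1\}$.

Let $n$ be the time at which this happens. The active set remains $\{j+1\}$ until theory $j+2=j-1$ becomes active. Up to time $1.01n$, that theory trails the leader by at least

$$(n-1)/20-3(0.01n+1)>2\varepsilon(1.01n).$$

So only $j+1$ is active throughout $[n,1.01n]$. The successive entry times, starting from an entry into $\{1\}$, are the required $n_k$.

If $\bar w_n$ had a limit, the averages of $w(q_n)$ over $[n_k,1.01n_k]$ would have the same limit. But these averages approach the three vertices in turn. Since $\bar w_n=\int w\,d\Pi_n$, the occupation measures do not converge either. ∎

### 6.5 Proof of Proposition 1

Both matrices used are circulant. The law of $\ell$ in Lemma 3 is then invariant under cyclic shifts of the theories, and hence under a group that acts transitively on $\Theta$. Divide $\ell$ by the average of its coordinates. This leaves the belief process, exchangeability, steerability and (7) unchanged. The new coordinates have equal means by symmetry, and their average is identically one. The resulting problem thus satisfies $p^*=|\Theta|^{-1}\sum_\theta p_\theta$.

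Suppose that $\sum_\theta t_\theta p_\theta=0$. Comparing two reset signals that differ in a single selection shows that $t_\theta$ takes a constant value $t_i$ on each theory. The steering signals then give $t_i+\sum_kt_k=0$ for all $i$, so $t=0$. ∎

### 6.6 Proof of Proposition 2

For a full-support distribution $p$, let

$$H_n(p):=\sum_{t<n}\log\Big(\lambda+\gamma\frac{p(x_{t+1})}{m_{q_t}(x_{t+1})}\Big).$$

This function is concave in $p$, and $H_n(p_\theta)=\log(q_n(\theta)/q_0(\theta))$. For each fixed $p$, concavity of the logarithm and the strong law give, almost surely,

$$H_n(p)\ge\gamma\sum_{t<n}\big(W(p)-W(m_{q_t})\big)-o(n).\tag{12}$$

Suppose that $q_n(\theta^*)$ vanishes exponentially fast. We show that $\limsup_nW(m_{q_n})\le W(p_{\theta^*})$, which contradicts (12) at $p_{\theta^*}$. This is immediate if $|\Theta|=2$.

If $|X|=2$, identify distributions with points of $(0,1)$. By (12), $H_n(p^*)\ge-o(n)$, so $p_{\theta^*}\ne p^*$. Say $p_{\theta^*}>p^*$. For large $n$, concavity gives $H_n(p)\le H_n(p_{\theta^*})$ for all $p\ge p_{\theta^*}$, so all candidates in that range lose their weight. No candidate lies in $[p^*,p_{\theta^*})$, since it would fit better than $\theta^*$. The remaining candidates lie below $p^*$, where $W$ is increasing. No mixture of them fits better than the largest of them, and hence none fits better than $p_{\theta^*}$. ∎
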